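# Substitutable objectives and the convergence of gradient projection with local region search

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang's local region search projects the utility gradient onto a tangent plane of the efficient frontier, announces which objectives may be sacrificed, and guarantees the others their current levels. This paper asks on which frontiers such guarantees are compatible with a bounded number of iterations. We treat convex problems with $k$ objectives, start at a properly efficient point, and always use the normal vector nearest to the gradient. The objectives are called substitutes if the support function of the attainable set is submodular. For substitutes, a linear utility is maximised in at most $k-1$ iterations, and this is sharp. With a sufficient increase test, a smooth strongly concave utility with positive marginal utilities is maximised to accuracy $\zeta$ in $O(\log(1/\zeta))$ iterations, not counting step halvings. The constants do not depend on the number of constraints or the shape of the frontier. Conversely, if the objectives are not substitutes, adding a ball and a simplex to the attainable set makes the number of iterations unbounded over linear utilities. A linear problem with three objectives shows that the search can also converge to a non-optimal point.

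*Keywords:* Multiobjective optimisation; Interactive methods; Gradient projection; Substitutes; Iteration bounds

## 1. Introduction

In interactive multiobjective optimisation, every move between efficient solutions costs the decision maker (DM) something in at least one objective. Geoffrion's method [6] asks the DM for marginal rates of substitution. The interactive step trade-off method [18] asks which objectives may be sacrificed. Yang [17] combined the two ideas. The utility gradient is projected onto a tangent plane of the efficient frontier. Objectives with a negative component are released by a stated amount, and the others are guaranteed their current levels. The linearised utility is then maximised over the resulting local region. The DM thus knows before each move what it can cost.

These guarantees rest on first order information at one point, and they may exclude the best compromise solution. Section 3.3 of [17] states that the search nevertheless converges to a stationary point. For linear problems it also states that one iteration suffices for a linear utility, and about $M\log_2(1/\zeta)$ for a nonlinear one, where $M$ is the number of constraints. Section 5.2 below shows that all three statements can fail. Later methods keep the projection and generate solutions by minimax problems [19], reference points [9] or evolutionary search [2]. We know of no valid iteration bound for the local region search itself.

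This paper asks on which efficient frontiers the objectives to be sacrificed can safely be read off the tangent plane. For convex problems, the answer is that the objectives should be substitutes: raising the weight of one objective should not raise the optimal level of another. We then obtain a sharp bound of $k-1$ iterations for linear utilities. For smooth concave utilities with positive marginal utilities, we obtain rates that involve neither $M$ nor any curvature or width of the frontier. For linear utilities, no larger class of convex problems that is closed under addition has an iteration bound for each of its members. The positive results rest on one inequality. It says that an iteration which misses its predicted gain must reduce the multipliers of the guarantees by a corresponding amount.

Several ingredients come from earlier work. Submodularity as a description of substitutes is standard in economics [10] and discrete convex analysis [11], and its polyhedral theory is studied in [4]. Our lattice arguments follow Topkis [15]. Galichon et al. [5] use least multipliers under the same condition to analyse deferred acceptance. The bound $k-1$ is analogous to Chandrasekaran's bound for complementarity problems with a Z-matrix [1]. The form of our converse is taken from the maximal domain theorem of Gul and Stacchetti [7].

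Linear rates for away-step Frank–Wolfe methods depend on the geometry of the polytope [8]. Projected gradient steps avoid this dependence, with better constants than ours, and linear optimisation over a small ball also gives linear rates [3,13]. Those methods, however, protect no objective during a step.

The search is defined first, together with a measure of its distance from optimality. The iteration bounds are proved next, followed by the converse and two examples.

## 2. The auxiliary problem and least normal vectors

### 2.1. The local region search

Consider the problem

$$\max\ F(X)=(f_1(X),\dots,f_k(X))\quad\text{s.t.}\quad X\in\Omega,\qquad k\ge2. \tag{1}$$

Suppose that $F(\Omega)$ is compact and $F(\Omega)-\mathbb R^k_+$ is convex. This holds for continuous concave objectives on a compact convex set. We work in the objective space with the *attainable set* $Z=\operatorname{conv}F(\Omega)$, which has the same efficient points as $F(\Omega)$.

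The Euclidean norm is written $|\cdot|$ and the unit vectors $e_i$. The symbols $\wedge$ and $\vee$ denote componentwise minimum and maximum, and $a^\pm=(\pm a)\vee0$. Define

$$h(p)=\max_{z\in Z}p\cdot z,\qquad N(y)=\{p\in\mathbb R^k_+:\ p\cdot y=h(p)\}.$$

A point $y\in Z$ is *proper* (properly efficient) if its cone of normals $N(y)$ contains a strictly positive vector. It is *regular* if this cone is a ray.

Let $u$ be a differentiable concave utility function. At a proper point $y$ with $g=\nabla u(y)>0$, let $n$ be the point of $N(y)$ nearest to $g$, and put $d=g-n$. Projection onto a convex cone gives

$$n\cdot d=0,\qquad g\cdot d=|d|^2,\qquad p\cdot d\le0\quad\text{for all }p\in N(y). \tag{2}$$

Thus $d$ is the projection of $g$ onto the tangent plane with normal $n$, as in [17, Eq. (12)]. It vanishes exactly when $y$ maximises $u$ on $Z$. If $\theta$ is the angle between $g$ and $n$, then $|d|=|g|\sin\theta$.

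For a step size $\alpha>0$, the auxiliary problem of [17, Eqs. (17) and (20)] is equivalent to

$$G(\alpha)=\max\{g\cdot(z-y):\ z\in Z,\ z\ge y-\alpha d^-\}. \tag{3}$$

Objective $i$ is *released* if $d_i<0$. The search proceeds as follows.

*Step 1.* Choose a proper point $y^0$ and set $t=0$.

*Step 2.* At $y=y^t$, obtain $g$ and calculate $d$. Stop if $d=0$.

*Step 3.* Choose a trial step size $\alpha$.

*Step 4.* Find any solution $z$ of (3).

*Step 5.* If $u(z)-u(y)\ge G(\alpha)/2$, set $y^{t+1}=z$, increase $t$ and go to Step 2. Otherwise halve $\alpha$ and go to Step 4.

An *iteration* is one passage from $y^t$ to $y^{t+1}$, so it requires one set of marginal rates of substitution. For a linear utility we follow [17, Eq. (29)] and take *full steps*. This means that $\alpha$ is so large that the bound on each released objective lies below its minimum on $Z$. The test in Step 5 then always succeeds.

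**Remark 1.** The search differs from [17] in two respects. Step 5 requires a sufficient increase, and the nearest normal is prescribed where [17] allows any normal. Some such prescription is necessary. Let $Z=\{y\ge0:y_1+y_2\le1,\ y_3\le1\}$, $y=(\frac12,\frac12,1)$ and $g=(1,2,1)$. The normal $(1,1,10)$ releases only the third objective, and (3) then returns the non-optimal point $y$.

### 2.2. Substitutes and the distortion of weights

We call $Z$ *substitutable*, and its objectives *substitutes*, if $h$ is submodular on $\mathbb R^k_+$:

$$h(p\wedge p')+h(p\vee p')\le h(p)+h(p')\qquad\text{for all }p,p'\ge0. \tag{4}$$

For smooth $h$ this means that $\partial^2h/\partial p_i\partial p_j\le0$ for $i\ne j$. The following examples are known in substance.

**Lemma 1.** *The following sets are substitutable.*

*(i) Every compact convex subset of $\mathbb R^2$.*

*(ii) Minkowski sums of substitutable sets.*

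*(iii) Euclidean balls, polymatroids, and simplices $\operatorname{conv}\{a_le_l:l\in J\}$ with $a_l>0$.*

*(iv) The attainable set of the following network problem. Node $v$ has supply $b_v\ge0$. A flow $x_a\in[0,C_a]$ on an arc $a=(v,w)$ delivers $\phi_a(x_a)$ at $w$, where $\phi_a$ is continuous and concave and $\phi_a(0)=0$. All node balances must be nonnegative, and the objectives are the balances at nodes $1,\dots,k$.*

**Proof.** (i) For incomparable $p,p'\in\mathbb R^2_+$, Cramer's rule gives $p\wedge p'=\lambda p+\mu p'$ with $\lambda,\mu\in[0,1]$. Then $p\vee p'=(1-\lambda)p+(1-\mu)p'$, and (4) follows from sublinearity.

(ii) Support functions add.

(iii) The mixed derivatives of $|p|$ are nonpositive on the positive orthant. A polymatroid with rank function $r$ has $h(p)=\int_0^\infty r(\{i:p_i\ge s\})\,ds$, and the integrand is submodular in $p$. The function $\max_{l\in J}a_lp_l$ is also submodular.

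(iv) By the minimax theorem, $h(p)$ is the infimum of

$$\sum_v\pi_vb_v+\sum_{a=(v,w)}\ \max_{0\le x\le C_a}\,[\pi_w\phi_a(x)-\pi_vx]$$

over $\pi\ge0$ with $\pi_i\ge p_i$ for $i\le k$. Each arc term is submodular by (i). Partial minimisation over a sublattice preserves submodularity [15]. □

The set $Z$ is assumed to be substitutable until the end of Section 3.

**Lemma 2.** *Let $y$ be proper and $g>0$.*

*(i) The set $\{p\in N(y):p\ge g\}$ has a least element $q=q(y,g)$.*

*(ii) Define the* distortion

$$\Phi(y,g)=\sum_{i=1}^k\log\frac{q_i(y,g)}{g_i}\ \ge0.$$

*If $ag\le g'\le bg$ with $a>0$, then $\Phi(y,g')\le\Phi(y,g)+k\log(b/a)$.*

*(iii) If all $g_i\ge\gamma$ and $|d|\le\gamma/2$, then $\Phi(y,g)\le3k|d|/\gamma$.*

**Proof.** (i) The function $\chi(p)=h(p)-p\cdot y$ is nonnegative and submodular on $\mathbb R^k_+$, and its zero set is $N(y)$. Hence

$$\chi(p\wedge p')\le\chi(p)\qquad\text{for }p\ge0,\ p'\in N(y). \tag{5}$$

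The set in (i) is therefore closed under $\wedge$. It is also nonempty, closed and bounded below. Its element with the smallest sum of components is the least one.

(ii) The vector $bq(y,g)$ is a normal above $g'$. Thus $q_i(y,g')/g_i'\le(b/a)\,q_i(y,g)/g_i$.

(iii) Put $x=|d|/\gamma$. Then $(1-x)g\le n\le(1+x)g$ and $\Phi(y,n)=0$. By (ii), $\Phi(y,g)\le k\log\frac{1+x}{1-x}\le3kx$. □

**Lemma 3.** *Let $y$ be proper, $q=q(y,g)$, and let $z$ solve (3). There is $p\in N(z)$ such that*

$$g\le p\le q,\qquad (p-g)\cdot(z-y+\alpha d^-)=0,\qquad \alpha(p-g)\cdot d^-\le G(\alpha). \tag{6}$$

*In particular, $z$ is proper and $q(z,g)\le p\le q(y,g)$.*

**Proof.** Since $Z$ is compact and convex, the minimax theorem gives

$$G(\alpha)=\inf_{p\ge g}\,[\chi(p)+\alpha(p-g)\cdot d^-]. \tag{7}$$

By (5), replacing $p$ by $p\wedge q$ increases neither term. The infimum is therefore attained at some $p$ in the compact box $g\le p\le q$. The last relation in (6) follows from $\chi\ge0$. Subtracting $G(\alpha)=g\cdot(z-y)$ from both sides of (7) gives

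$$0=[h(p)-p\cdot z]+(p-g)\cdot(z-y+\alpha d^-).$$

Both terms are nonnegative, so both vanish. □

## 3. Convergence analysis for substitutes

### 3.1. Gain and distortion

The tangent plane predicts the gain $g\cdot\alpha d=\alpha|d|^2$. The actual gain $G(\alpha)$ can be an arbitrarily small fraction of this, because the frontier may bend sharply near $y$. The next theorem shows that any shortfall reduces the distortion.

**Theorem 1.** *Let $Z$ be substitutable, $y$ proper, $g>0$ and $d\ne0$. For every $\alpha>0$ and every solution $z$ of (3),*

$$\frac{G(\alpha)}{\alpha|d|^2}+\frac{\Phi(y,g)-\Phi(z,g)}{\sin\theta}\ \ge\ 1, \tag{8}$$

*and both terms are nonnegative.*

**Proof.** The first term is nonnegative because $y$ is feasible in (3), and the second by Lemma 3. We may thus assume that $\eta=G(\alpha)/(\alpha|d|^2)\le1$.

Put $A=(q-g)\cdot d^-$. By (2),

$$A=(q-g)\cdot d^+-q\cdot d+g\cdot d\ \ge\ |d|^2. \tag{9}$$

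Take $p$ from Lemma 3. By (6) and (9),

$$(q-p)\cdot d^-\ge A-\eta|d|^2\ge(1-\eta)A.$$

Since $q(z,g)\le p\le q$, we obtain

$$\Phi(y,g)-\Phi(z,g)\ge\sum_i\log\frac{q_i}{p_i}\ge\max_i\frac{q_i-p_i}{q_i}\ge\frac{(q-p)\cdot d^-}{q\cdot d^-}\ge\frac{(1-\eta)A}{A+g\cdot d^-}.$$

Finally, (9) and (2) give

$$\frac{A}{A+g\cdot d^-}\ge\frac{|d|^2}{|d|^2+g\cdot d^-}=\frac{|d|^2}{g\cdot d^+}\ge\frac{|d|}{|g|}=\sin\theta.\qquad□$$

**Remark 2.** No utility function is needed in (8). Suppose that the DM reports arbitrary positive weights $g^0,g^1,\dots$ and full steps are taken. Letting $\alpha\to\infty$ in (8) and using Lemma 2(ii) gives

$$\sum_{t<T}\sin\theta_t\le\Phi(y^0,g^0)+k\sum_{t<T}\max_{i,j}\log\frac{g_i^{t+1}g_j^t}{g_i^tg_j^{t+1}}.$$

The total disagreement between the DM and the frontier is thus controlled by the initial distortion and by how much the reported rates change.

### 3.2. Linear utility functions

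**Theorem 2.** *Let $Z$ be substitutable and $u(y)=c\cdot y$ with $c>0$. From any proper point, the search with full steps reaches an optimal solution in at most $k-1$ iterations. The bound is attained for every $k\ge2$.*

**Proof.** Let $I(y)=\{i:q_i(y,c)>c_i\}$. This set is empty exactly when $y$ is optimal. It has at most $k-1$ elements, since otherwise $q(y,c)$ could be scaled down.

Suppose that $y$ is not optimal, and let $z$ be the next point. Lemma 3 gives $I(z)\subseteq I(y)$. By (9), some $i\in I(y)$ is released. Its bound is slack at $z$, so (6) gives $p_i=c_i$ and hence $i\notin I(z)$. Each iteration therefore removes an element from $I$. Sharpness is shown in Section 5.1. □

### 3.3. Nonlinear utility functions

We make the following assumptions.

**(U)** The function $u$ is concave on $\mathbb R^k$ and has an $L$-Lipschitz gradient. At every efficient point $y$ with $u(y)\ge u(y^0)$, we have $\partial u/\partial y_i\ge\gamma>0$ for all $i$ and $|\nabla u|\le\Gamma$. Step 3 chooses $\alpha\ge1/L$.

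The line search of [17, Eq. (27)] meets the last requirement, since the derivative of $u(y+\alpha d)$ is at least $(1-L\alpha)|d|^2$. Write

$$\kappa=\Gamma/\gamma,\qquad r_t=\max_Zu-u(y^t),\qquad\Phi_t=\Phi(y^t,\nabla u(y^t)).$$

**Lemma 4.** *Under (U), each iteration involves finitely many halvings, and*

$$\sin\theta_t\le2(\Phi_t-\Phi_{t+1})+\frac{12k}{\gamma}\sqrt{L(r_t-r_{t+1})}. \tag{10}$$

**Proof.** Let $z$ solve (3) and put $w=z-y$. We have $|w^-|\le\alpha|d|$ and $\gamma|w^+|\le g\cdot w^+=G(\alpha)+g\cdot w^-$. Hence

$$|w|\le\frac{G(\alpha)+2\alpha|g||d|}{\gamma}. \tag{11}$$

Since $u(z)-u(y)\ge G(\alpha)-L|w|^2/2$, a trial can be rejected only if

$$G(\alpha)<L|w|^2. \tag{12}$$

The function $G$ is concave and nondecreasing, with $G(0)=0$. It is positive for $\alpha>0$, since otherwise $z=y$ would solve (3) and contradict (8). Thus $G(\alpha)\ge\alpha G(1)>0$ for $0<\alpha\le1$. Taking $p=q$ in (7) gives $G(\alpha)=O(\alpha)$, so $|w|=O(\alpha)$ by (11). Therefore (12) fails for small $\alpha$, and the halving stops.

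Now let $\alpha$ be the accepted step size, $G=G(\alpha)$ and $s=\sin\theta$. We claim that

$$s\le2[\Phi(y,g)-\Phi(z,g)]+10\sqrt{LG}/\gamma. \tag{13}$$

If $G<\alpha|d|^2/2$, this follows from (8). Suppose instead that $G\ge\alpha|d|^2/2$. There are two cases.

(a) The first trial was accepted. Then $\alpha\ge1/L$, so $LG\ge|d|^2/2\ge\gamma^2s^2/2$.

(b) The trial $2\alpha$ was rejected. Let $w'$ be its displacement. We have $G\le G(2\alpha)\le2G$ and $\alpha|g||d|\le2G/s$. By (11), $|w'|\le10G/(s\gamma)$. By (12), $G<100LG^2/(s\gamma)^2$.

In both cases $s\le10\sqrt{LG}/\gamma$, which proves (13).

It remains to allow for the change from $g$ to $g'=\nabla u(z)$. A concave function with an $L$-Lipschitz gradient satisfies [12, Theorem 2.1.5]

$$u(z)-u(y)\le G-|g'-g|^2/(2L).$$

Together with Step 5, this gives $|g'-g|^2\le LG$. Since $|\log(g_i'/g_i)|\le|g_i'-g_i|/\gamma$, Lemma 2(ii) yields

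$$\Phi(z,g')\le\Phi(z,g)+k\sqrt{2LG}/\gamma.$$

Insert this in (13), and use $G\le2(r_t-r_{t+1})$ and $4k+10\sqrt2\le12k$. □

**Theorem 3.** *Let $Z$ be substitutable, let $y^0$ be proper, and assume (U). Put*

$$T_0=1+\kappa\Phi_0+k^2\kappa^2Lr_0/\gamma^2.$$

*(i) If $u$ is $\sigma$-strongly concave, then $r_t\le\zeta$ after*

$$O\!\left(T_0+k^2\kappa^2\frac L\sigma\log\Big(2+\frac{\gamma^2}{\sigma\zeta}\Big)\right)\ \text{iterations.}$$

*(ii) In general, if $Z$ has diameter $D$, then $r_t\le\zeta$ after*

$$O\!\left(T_0+\frac{k^2\kappa^2LD^2}{\zeta}+k\kappa\log\Big(2+\frac{\gamma D}{\zeta}\Big)\right)\ \text{iterations.}$$

*The implied constants are absolute.*

**Proof.** We may assume that the search does not stop in the period considered. The gaps $r_t$ are nonincreasing. Sum (10) over $T$ iterations starting at $a$, and apply the Cauchy–Schwarz inequality. This gives

$$\min_{a\le t<a+T}|d^t|\le\frac{2\Gamma\Phi_a}{T}+12k\kappa\sqrt{\frac{Lr_a}{T}}. \tag{14}$$

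Taking $a=0$ shows that some iterate among the first $O(T_0)$ has $|d^t|\le\gamma/2$.

Suppose now that $|d^a|\le\rho\le\gamma/2$. By Lemma 2(iii), the first term in (14) is at most $6k\kappa\rho/T$. For an optimal point $y^*$, the normal $n$ at $y^a$ satisfies $n\cdot(y^*-y^a)\le0$. Hence

$$r_a\le d^a\cdot(y^*-y^a)-\tfrac\sigma2|y^*-y^a|^2,$$

where $\sigma=0$ in case (ii).

In case (i) this gives $r_a\le\rho^2/(2\sigma)$. The right side of (14) is then at most $\rho/2$ once $T\ge400k^2\kappa^2L/\sigma$. Repeat with $\rho=\gamma/2,\gamma/4,\dots$ until $\rho^2\le2\sigma\zeta$.

In case (ii) it gives $r_a\le\rho D$. The right side of (14) is then at most $\rho/2$ once

$$T\ge\max\{24k\kappa,\ 48^2k^2\kappa^2LD/\rho\}.$$

Repeat until $\rho\le\zeta/D$, and sum the geometric series. □

**Remark 3.** If $y^0$ maximises the sum of the objectives, then $\Phi_0\le k\log\kappa$. In case (i) we also have $r_0\le\Gamma^2/(2\sigma)$. With this start, the bound in (i) depends only on $k$, $\zeta$ and the constants of the utility function. The theorem bounds the requests for marginal rates of substitution. It gives no uniform bound on the halvings within an iteration.

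## 4. Necessity of substitution

The Minkowski sum of two attainable sets describes two independent activities whose contributions to each objective add up. We show that any failure of (4) is exposed by adding a substitutable activity. Let $B$ be the unit ball.

**Theorem 4.** *Suppose that the compact convex set $Z$ is not substitutable. There is a simplex $\Sigma$ of the form in Lemma 1(iii) such that, for all small $\epsilon>0$, the search with full steps on $W=Z+\epsilon B+\Sigma$ has the following properties.*

*(i) There is a proper point such that, for every $T$, some linear utility with positive weights makes every run from that point last more than $T$ iterations.*

*(ii) If $Z$ is a polytope, there are a linear utility with positive weights and constants $\beta,\zeta>0$, all independent of $\epsilon$, such that every run from a suitable proper point has $r_t\ge\zeta$ for all $t\le\beta/\epsilon$. The normal at that point does not depend on $\epsilon$.*

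*All the iterates concerned are regular, so the choice of normals plays no part.*

**Proof.** *Reduction to two variables.* By Lemma 1(i), $k\ge3$. A continuous function is submodular on $\mathbb R^k_+$ if it is submodular in each pair of variables on the open orthant [15]. After renumbering, there are thus $c_3,\dots,c_k>0$ such that

$$\varphi_0(p_1,p_2)=h(p_1,p_2,c_3,\dots,c_k)$$

is not submodular on some compact rectangle $K\subset(0,\infty)^2$. For $w\in\mathbb R^k$, write $x(w)=(w_1,w_2)$ and $m(w)=\sum_{l\ge3}c_lw_l$. For $0<\epsilon\le1$, define

$$\psi(x)=-\max\{m(z):z\in Z+\epsilon B,\ x(z)=x\},$$

with the value $+\infty$ if there is no such $z$. The conjugate of this closed convex function is

$$\varphi(p)=\varphi_0(p)+\epsilon\sqrt{|p|^2+C},\qquad C=\sum_{l\ge3}c_l^2.$$

The function $\varphi$ is finite, and it is strongly convex on bounded sets. Hence the range $U$ of $\partial\varphi$ is the interior of the domain of $\psi$, and $\psi$ is differentiable on $U$ [14, Theorems 26.1 and 26.3]. Local strong convexity also makes $\nabla\psi=(\partial\varphi)^{-1}$ locally Lipschitz. The set $U$ is bounded.

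Let $\Sigma=\operatorname{conv}\{Re_l/c_l:l\ge3\}$. Every $w\in W$ satisfies

$$m(w)\le R-\psi(x(w)). \tag{15}$$

Let $S$ consist of all $w\in\mathbb R^k$ that satisfy (15) with equality and have $x(w)\in U$ and $w_l>\max_{z\in Z+B}z_l$ for all $l\ge3$. Fix $R$, independently of $\epsilon$, so large that $x(S)=U$.

If $w\in S$ and $z$ attains the maximum defining $\psi(x(w))$, then $w-z\in\Sigma$. Thus $S$ is a $C^1$ hypersurface contained in $W$. By (15), each $w\in S$ with $\nabla\psi(x(w))>0$ is proper and regular, with normal $(\nabla\psi(x(w)),c_3,\dots,c_k)$.

*One iteration.* Choose $\hat c=(c_1,c_2)>0$ and let $u(w)=c\cdot w$. Let $\{i,j\}=\{1,2\}$, $w\in S$ and $x=x(w)$. Suppose that there is $x'\in U$ with

$$x_j'=x_j,\qquad\nabla\psi(x)=\hat c+\mu e_i,\qquad\nabla\psi(x')=\hat c+\nu e_j,\qquad\mu,\nu>0. \tag{16}$$

We claim that $w$ is not optimal, and that every full step from $w$ ends at a point $w'\in S$ with $w_j'=x_j$ and $\nabla\psi(x(w'))=\hat c+\nu e_j$.

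The only normal direction at $w$ is $c+\mu e_i$, so $w$ is not optimal. Moreover $d=c-\lambda(c+\mu e_i)$ with $0<\lambda<1$, so exactly objective $i$ is released. Convexity of $\psi$ and (16) give $x_i'<x_i$ and $\psi(x')<\psi(x)$. There is therefore a point $w''\in S$ with $x(w'')=x'$ and $w''_l\ge w_l$ for all $l\ge3$. It is feasible in (3) and has normal $c+\nu e_j$.

Any feasible $w'$ satisfies

$$c\cdot w'\le(c+\nu e_j)\cdot w''-\nu w_j'\le c\cdot w''.$$

Equality throughout requires $w'_j=x_j$, equality in (15), and $x(w')\in\partial\varphi(\hat c+\nu e_j)$. Since $w'_l\ge w_l$ for $l\ge3$, such a point lies in $S$. This proves the claim.

*Proof of (i).* For small $\epsilon$, the function $\varphi$ is not submodular on $K$. Neither is

$$\varphi_\tau=(\psi+\tfrac\tau2|\cdot|^2)^*$$

for small $\tau>0$, because $\varphi_\tau\to\varphi$ uniformly. The map $\nabla\varphi_\tau$ is Lipschitz and has the locally Lipschitz inverse $\nabla\psi+\tau I$.

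By Rademacher's theorem and integration over rectangles, $\varphi_\tau$ has a Hessian $H$ with $H_{12}>0$ at some $p\in K$. The Lipschitz inverse makes $H$ positive definite. Hence $\nabla\psi$ is differentiable at $x^0=\nabla\varphi_\tau(p)$, with derivative $Q=H^{-1}-\tau I$. We have $Q_{12}=Q_{21}<0$. As $Q$ is positive semidefinite, $Q_{11}$ and $Q_{22}$ are positive. Also $\pi=\nabla\psi(x^0)=p-\tau x^0$ is positive when $\tau$ is small. Fix such a $\tau$.

Start at a point of $S$ above $x^0$, and take $\hat c=\pi-\eta e_1$. We show by induction that, for each fixed $t$ and as $\eta\downarrow0$, the iterate $w^t$ lies in $S$ and $x^t=x(w^t)$ satisfies

$$x^t-x^0=O(\eta),\qquad\nabla\psi(x^t)=\hat c+\mu_te_i,\qquad\mu_t=a_t\eta+o(\eta),\quad a_t>0.$$

Here $i=1$ for even $t$ and $i=2$ for odd $t$. The statement holds for $t=0$. If it holds for $t$, differentiability at $x^0$ gives, uniformly for $s=O(\eta)$,

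$$\nabla\psi(x^t-se_i)=\hat c+\mu_te_i-sQe_i+o(\eta).$$

The $i$th component is continuous and monotone in $s$. It therefore equals $c_i$ for some $s$, and every such $s$ is $\mu_t/Q_{ii}+o(\eta)$. At these points the other component exceeds $c_j$ by $\mu_t|Q_{12}|/Q_{ii}+o(\eta)$, which is positive.

Thus (16) holds, and the claim gives the statement for $t+1$ with $a_{t+1}=a_t|Q_{12}|/Q_{ii}$. For sufficiently small $\eta$, none of $w^0,\dots,w^T$ is optimal.

*Proof of (ii).* Now $\varphi_0$ is piecewise linear. Its mixed derivative is a measure on its creases, and on a crease with gradient jump $v$ it has the sign of $v_1v_2$. There is therefore a segment in $(0,\infty)^2$, orthogonal to some $v>0$, along which $\partial\varphi_0=[\bar x,\bar x+v]$.

Take distinct points $\pi,\pi'$ on this segment with $\pi_1>\pi_1'$, and put $\hat c=\pi\wedge\pi'$. Then $\pi=\hat c+\mu e_1$ and $\pi'=\hat c+\nu e_2$, where $\mu v_1=\nu v_2>0$. For $p\in\{\pi,\pi'\}$, the points at which $\nabla\psi=p$ are

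$$\bar x+\xi v+\frac{\epsilon\,p}{\sqrt{|p|^2+C}},\qquad0\le\xi\le1.$$

Start with $p=\pi$ and $\xi=\frac12$. By the claim, $p$ alternates between $\pi$ and $\pi'$, and each iteration keeps one of the two coordinates fixed. Each iteration thus changes $\xi$ by at most $\epsilon/\min(v_1,v_2)$. With $\beta=\min(v_1,v_2)/4$, we have $\xi\in[\frac14,\frac34]$ for all $t\le\beta/\epsilon$.

On $S$ the utility is $R+\hat c\cdot x-\psi(x)$. Replacing $\xi$ by $0$ raises it by $\xi(p-\hat c)\cdot v$, which is at least $\zeta=\mu v_1/4$. □

**Corollary 1.** *For a compact convex set $Z\subset\mathbb R^k$, the following statements are equivalent. Runs are taken from proper points, with positive linear utilities and full steps.*

*(a) $Z$ is substitutable.*

*(b) For every substitutable $E$, all runs on $Z+E$ stop within $k-1$ iterations.*

*(c) For every substitutable $E$, the lengths of the runs on $Z+E$ are bounded.*

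**Proof.** Lemma 1(ii) and Theorem 2 show that (a) implies (b), and (b) implies (c). If (a) fails, apply Theorem 4(i) with $E=\epsilon B+\Sigma$. □

**Corollary 2.** *Let $k=3$ and $Z=Z'+\epsilon B$ for some compact convex $Z'$ and some $\epsilon>0$. The lengths of these runs on $Z$ itself are at most two if $Z$ is substitutable, and are unbounded otherwise.*

**Proof.** The first part is Theorem 2. For the second, choose $c_3$ so that the function $\varphi$ belonging to $Z'+\epsilon B$ is not submodular. The proof of Theorem 4(i) uses only this property, and $\Sigma$ is a single point when $k=3$. □

**Remark 4.** Corollary 2 covers every convex body in $\mathbb R^3$ with a $C^2$ boundary, by Blaschke's rolling theorem. In Theorem 4(ii), all quantities that enter the bound of Theorem 3(ii) stay bounded as $\epsilon\to0$. That bound therefore cannot be extended to any class that is closed under addition and contains the substitutable sets and one further polytope.

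## 5. Illustrative examples

### 5.1. A problem that needs $k-1$ iterations

Let

$$f_1=-\tfrac12\sum_{i=2}^kx_i^2,\qquad f_i=x_i,\quad0\le x_i\le k^k\quad(i=2,\dots,k),\qquad u=\sum_{i=1}^k f_i.$$

The support function is a sum of sublinear functions of the pairs $(p_1,p_i)$, so the objectives are substitutes. At an interior $x$ the normal is $p=(1,x_2,\dots,x_k)$. Objective $i$ is released exactly when $p_i>|p|^2/\sum_lp_l$.

Suppose that $p=(1,k,\dots,k^{j-1},1,\dots,1)$ with $j\ge2$. Then

$$k^{j-2}\le|p|^2/\textstyle\sum_lp_l<k^{j-1},$$

so only objective $j$ is released. The auxiliary problem maximises $\sum_{i\ge2}(x_i-x_i^2/2)$. Its unique solution sets $x_j=1$ and leaves the other variables unchanged, which also improves $f_1$. Starting from $j=k$, the optimum $x=(1,\dots,1)$ is reached after exactly $k-1$ iterations.

### 5.2. A linear problem on which the search fails

Let $F=(x_1,x_2,-x_3)$ and $u=f_1+f_2+f_3$, subject to $|x_1|,|x_2|\le3$ and

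$$\tfrac12\max\{7x_1+x_2,\ 6x_1+3x_2,\ 3x_1+6x_2,\ x_1+7x_2\}\le x_3\le14.$$

Consider the efficient solution $x=(2s,s,15s/2)$ with $0<s\le1$. Its normals are the multiples of

$$n=(3+\lambda/2,\ 3/2-\lambda,\ 1),\qquad0\le\lambda\le1.$$

For each of them, $|n|^2/\sum_ln_l\ge10.25/5.5>3/2$. Whichever normal is used, $f_2$ and $f_3$ are therefore guaranteed and only $f_1$ is released. The last two terms of the maximum give

$$u\le-\tfrac94x_2-\tfrac12|x_1-x_2/2|.$$

Under the guarantee $x_2\ge s$, the unique solution of (3) is thus $(s/2,s,15s/4)$. This is the previous point with $s$ halved and the first two variables exchanged. By symmetry the search continues for ever. It converges to the origin, where $u=0$, although the feasible point $(-3,-3,-12)$ has $u=6$. The mechanism is the familiar stalling of coordinate descent at a crease [16].

The same run occurs for the strongly concave utility $\sum_if_i-\frac\epsilon2|F|^2$ with small $\epsilon>0$. The signs of $d$ and the optimal vertex persist under small changes of $g$, uniformly in $s$. The line search of [17] gives $\alpha=1/\epsilon$, which is a full step. The gain is of order $s$ and the quadratic loss is of order $\epsilon s^2$, so every step is accepted.

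The convergence statement and the two iteration bounds in [17, Section 3.3] therefore need an additional hypothesis.

## 6. Concluding remarks

For convex problems, substitution determines whether local trade-off information can be relied on. When the objectives are substitutes, a guarantee that blocks progress reduces the distortion, and the distortion can grow again only through a change in the DM's rates. This gives at most $k-1$ iterations for linear utilities and, under (U), rates for concave utilities that do not depend on the shape of the frontier. The class includes all convex problems with two objectives and allocation over networks with concave gains. Outside the class, adding a substitutable activity is enough to remove every iteration bound for linear utilities.

The dependence on $k$ and $\kappa$ in Theorem 3 is not claimed to be optimal. A uniform bound on the step halvings, and the treatment of nonconvex frontiers, remain open.
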